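# Minimax Rates for Personalized Ranking under Ranking Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking differential privacy hides the position of any single item in a user's ranking. For learning a personalized ranking function from $n$ users and $m$ items under this constraint, Xu, Sun and Cheng (2023) state a rate with effective sample size $n\epsilon^2/m^2$. This paper shows that the optimal effective sample size is
$$N=\min\{n,\ \max(nm\epsilon^2,\ m\epsilon\sqrt n)\}.$$
For classes of $e^d$ ranking functions with $\log\min(m,n)\lesssim d\le N$ and low-noise exponent $\gamma$, the minimax excess risk is of order $(d/N)^{(\gamma+1)/(\gamma+2)}$, with no logarithmic gap. A non-interactive protocol attains this rate, and no sequentially interactive protocol improves on it. The term $m\epsilon\sqrt n$ comes from a new mechanism in which each user reports one noisy log-partition function. The upper bound allows personal privacy budgets, and it extends to parametric and VC classes at the cost of a logarithm.

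## 1 Introduction

Recommender systems learn from the rankings that users assign to items. These rankings disclose tastes and opinions, so users may wish to randomize them before submission. It is then important to know how much accuracy a given level of protection must cost.

Xu, Sun and Cheng (2023), henceforth XSC, introduced $\epsilon$-ranking differential privacy ($\epsilon$-ranking DP) for this purpose. They generate synthetic rankings from the Mallows model and minimize a pairwise loss on them. For a class with $V$ parameters and a common small budget $\epsilon$, the best case of their main result (Theorem 3 and Corollary 1) is an excess risk of
$$O_p\left[\left\{\frac{V(m-1)^2\log(n/V)}{n\epsilon^2}\right\}^{\kappa}\right],\qquad \kappa=\frac{\gamma+1}{\gamma+2}.\tag{1}$$
They give no lower bound for this task.

Later work treats neighboring problems. Xu, Sun and Cheng (2024) obtain nearly minimax rates for parametric rank aggregation by debiasing and weighting randomized responses. Their unit of privacy is a single comparison. Chen et al. (2026) use the adjacency of XSC and release a binary partition of the items, for which they analyze sensitivity and flip rates. Cai, Chakraborty and Vuursteen (2024) and Auddy, Cai and Chakraborty (2026) find optimal rates over smoothness classes when each of several servers protects its independent records. Comparisons within a ranking are dependent, and our function classes are arbitrary. To our knowledge, (1) has remained the best stated rate for personalized ranking under ranking DP.

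This paper makes three contributions. First, we replace the effective sample size in (1) by $N$. The gain is at least of order $m^3$ whenever $\epsilon\le m^{-1/2}$, and for larger $\epsilon$ the non-private rate is attained. Second, we identify a change of regime at $\epsilon=n^{-1/2}$. Above this level, randomized response on disjoint pairs is optimal. Below it, a new mechanism trades a small bias for a large reduction in variance. Third, we prove a matching lower bound over all sequentially interactive protocols. We also show that the Mallows mechanism can change the optimal ranking, so that (1) needs a further distributional condition. Our results need no such condition.

Section 2 describes the model and Section 3 presents the mechanisms. Section 4 gives the upper and lower bounds, and Section 5 is a summary. Proofs are in the Supplementary Materials.

### 1.1 Notation

Write $[m]=\{1,\dots,m\}$ with $m\ge2$, and let $k=\lfloor m/2\rfloor\ge m/3$. The Euclidean norm is $\|\cdot\|$. We put $\kappa=(\gamma+1)/(\gamma+2)$, with $\kappa=1$ for $\gamma=\infty$. Constants $C,C'$ may change between lines and depend only on $C_0$ in Assumption 1. Infinite classes are assumed to satisfy the usual measurability conditions.

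## 2 Preliminaries

### 2.1 Ranking Differential Privacy

A ranking is a permutation $\phi$ of $[m]$, where $\phi(i)$ is the rank of item $i$. Two rankings are *neighbors* if they induce the same order after some one item is deleted.

**Definition 1** (XSC). A mechanism $Q$ satisfies $\epsilon$-ranking DP if $Q(S\mid\phi)\le e^\epsilon Q(S\mid\phi')$ for all neighbors $\phi,\phi'$ and all events $S$.

As with the Laplace mechanism of XSC, the output need not be a ranking.

User $u\in[n]$ has a feature $X_u$, a ranking $\Phi_u$ and a fixed budget $\epsilon_u>0$. The pairs $(X_u,\Phi_u)$ are i.i.d. copies of $(X,\Phi)$. As in XSC, only rankings are protected. In a *sequential protocol*, user $u$ releases a message $Z_u$ through an $\epsilon_u$-ranking DP mechanism, which may be chosen using $X_u$ and $(X_v,Z_v)_{v<u}$. The protocol is *non-interactive* if this choice uses only $X_u$. An estimator is computed from $(X_u,Z_u)_{u\le n}$.

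### 2.2 Personalized Ranking

A ranking function assigns a score $f(x,i)$ to item $i$. Item features are absorbed into the index $i$. For $i<j$, let $g_f(x,i,j)=1$ if $f(x,i)>f(x,j)$, and $g_f(x,i,j)=-1$ otherwise. Define
$$Y_{ij}(\phi)=\operatorname{sign}\{\phi(i)-\phi(j)\},\qquad \mu_{ij}(x)=\mathbb E[Y_{ij}(\Phi)\mid X=x].$$
For an independent uniform pair $I<J$, the risk is $R(f)=\mathbb P\{g_f(X,I,J)\ne Y_{IJ}(\Phi)\}$. In the absence of ties this is twice the risk of XSC. With $R^*=\mathbb E(1-|\mu_{IJ}(X)|)/2$, the excess risk is
$$\mathcal E(f)=R(f)-R^*=\mathbb E\big[|\mu_{IJ}(X)|\,\mathbb 1\{g_f(X,I,J)\mu_{IJ}(X)<0\}\big].$$
We call $f$ *optimal* if $\mathcal E(f)=0$.

## 3 Privacy-Preserving Comparisons

### 3.1 Randomized Response on Disjoint Pairs

Moving one item can reverse $m-1$ comparisons, but it reverses at most one among any set of disjoint pairs. Each user therefore shuffles the items uniformly at random and groups consecutive items into $k$ pairs $i_l<j_l$. The user publishes these pairs and privatizes
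$$y=\big(Y_{i_lj_l}(\phi)\big)_{l\le k}\in\{\pm1\}^k.$$
The use of disjoint pairs goes back to Hoeffding's (1963) treatment of U-statistics. We call a mechanism on $\{\pm1\}^k$ *$\epsilon$-DP* if the inequality of Definition 1 holds for inputs that differ in one coordinate.

**Algorithm 1** (randomized response; Warner, 1965). Flip the coordinates of $y$ independently with probability $1/(1+e^\epsilon)$, and release the result $\widetilde y$. The analyst sets $\widehat y=\widetilde y\coth(\epsilon/2)$.

**Lemma 1.** *Publishing the pairs together with the output of an $\epsilon$-DP mechanism on $y$ satisfies $\epsilon$-ranking DP, even if that mechanism depends on the pairs and on $X$. Algorithm 1 is $\epsilon$-DP, satisfies $\mathbb E\widehat y=y$, and has $\mathbb E\langle a,\widehat y\rangle^2\le(k+4\epsilon^{-2})\|a\|^2$ for all $a\in\mathbb R^k$.*

Algorithm 1 takes $O(m)$ time. Its message can be sent as a synthetic ranking by placing pair $l$ at ranks $2l-1$ and $2l$, in the order given by $\widetilde y_l$.

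### 3.2 The Log-Partition Mechanism

The analyst needs only the inner products $\langle a,y\rangle$ for $a$ in a known nonempty set $\mathcal A=-\mathcal A\subset\{-1,0,1\}^k$. The next mechanism exploits this.

Fix $b\in(0,1]$, and put $D=\log(2|\mathcal A|)$ and $s=\sqrt{b/6}$. For $a\in\mathcal A$ define
$$\eta_a=\min\Big\{1,\sqrt{2D/(b\|a\|^2)}\Big\},\qquad T_a(v)=\operatorname{clip}(v+\eta_aa),$$
where $\eta_0=1$ and clip projects each coordinate onto $[-3,3]$. Let $\pi$ be the law of the point reached from $0$ after $G$ maps $T_a$ with independent uniform indices $a$, where $\mathbb P(G=j)=2^{-j-1}$ for $j\ge0$. Finally, let
$$H(v)=b\langle y,v\rangle-\frac b2\|v\|^2+s\langle\sigma,v\rangle,\qquad F(y,\sigma)=\log\int e^{H(v)}\,\pi(dv).$$

**Algorithm 2** (log-partition mechanism).

1. Draw $\sigma\sim\mathcal N(0,I_k)$ and an independent centered Laplace variable $\xi$ of scale $12b/\epsilon$.
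2. Release $\sigma$ and $Z=F(y,\sigma)-\mathbb E_{\sigma'}F(y,\sigma')+\xi$, where $\sigma'\sim\mathcal N(0,I_k)$.
3. The analyst sets $\widehat y=Z\sigma/s$.

**Lemma 2.** *Algorithm 2 is $\epsilon$-DP. For every $y\in\{\pm1\}^k$ and $a\in\mathcal A$,*
$$|\mathbb E\langle a,\widehat y-y\rangle|\le6\|a\|\sqrt{D/b},\qquad \mathbb E\langle a,\widehat y\rangle^2\le\big(63k+1728\,b\epsilon^{-2}\big)\|a\|^2.$$

Compared with Lemma 1, the privacy variance shrinks by a factor of order $b$. The bias depends on $\mathcal A$ only through its log-cardinality. Both the bias and the standard deviation scale with $\|a\|$, which is what permits fast rates.

The construction combines three known ideas: clipped additive approximation (Trevisan, Tulsiani and Vadhan, 2009), exponential weighting (McSherry and Talwar, 2007), and gradient estimation from one function value (Flaxman, Kalai and McMahan, 2005). The main step of the proof shows that the gain from clipping offsets the correlation between the clipped part and $\sigma$.

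### 3.3 Comparison to the Mallows Mechanism

The mechanism of XSC outputs a ranking with probability proportional to $\exp\{-\epsilon\Delta/(m-1)\}$, where $\Delta$ counts the pairs on which output and input disagree. It preserves distant pairs better than adjacent ones, and this can reverse a majority.

**Lemma 3.** *Let $m=3$ and $0<\epsilon\le1$. Suppose the items appear in the order $(1,2,3)$ with probability $3/5$ and in the order $(2,3,1)$ otherwise. Then the unique optimal order for the Mallows synthetic rankings is $(2,1,3)$, and its true excess risk is $1/15$.*

Thus Theorem 1(1) and Lemma 6 of XSC, on which (1) rests, do not hold for all ranking distributions. We compare with (1) as stated and use neither result.

## 4 Optimal Rates in Personalized Ranking

### 4.1 Differentially Private Estimation

Define the effective sample size $N$ and the weights $w_u$ by
$$N=\sum_{u=1}^nw_u,\qquad w_u=\min\Big\{1,\frac{m^2\epsilon_u^2}{\min(N,m)}\Big\}.\tag{2}$$
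The sum is positive, continuous and nonincreasing in $N$, so there is a unique solution in $(0,n]$. For a common budget $\epsilon$ it is
$$N=\min\{n,\max(nm\epsilon^2,m\epsilon\sqrt n)\}.\tag{3}$$
As in Xu, Sun and Cheng (2024), the weights are approximate inverse variances.

Let $\mathcal F$ have at most $e^d$ elements, with $d\ge1$. Given the pairs of user $u$, put
$$a_u(f,f')=\tfrac12\big(g_{f'}(X_u,i_{ul},j_{ul})-g_f(X_u,i_{ul},j_{ul})\big)_{l\le k}.$$
If $N\ge m$, user $u$ runs Algorithm 1 with budget $\epsilon_u$. Otherwise the user runs Algorithm 2 with budget $\epsilon_u$, $b=N/m$ and $\mathcal A=\{a_u(f,f'):f,f'\in\mathcal F\}$. In both cases
$$W_u(f,f')=k^{-1}\langle a_u(f,f'),\widehat y_u\rangle$$
estimates $R(f)-R(f')$.

We combine these estimates by the min-max median-of-means method (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020). Fix $t>0$ and let $K$ be the smallest odd integer that is at least $8(2d+t)$. If $N<2K$, return any member of $\mathcal F$. Otherwise form $K$ disjoint groups $G_1,\dots,G_K$, adding users to each until its weight reaches $N/(2K)$. This is possible because each group has weight at most $N/(2K)+1\le N/K$. Set
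$$T(f,f')=\operatorname*{median}_{j\le K}\frac{\sum_{u\in G_j}w_uW_u(f,f')}{\sum_{u\in G_j}w_u},\qquad \widehat f\in\operatorname*{argmin}_{f\in\mathcal F}\max_{f'\in\mathcal F}T(f,f').$$

### 4.2 Convergence Rate

**Assumption 1.** There are $C_0\ge1$ and $\gamma\in[0,\infty]$ such that $\mathbb P(|\mu_{IJ}(X)|\le\beta)\le C_0\beta^\gamma$ for all $0<\beta<1$.

This is the low-noise condition of XSC, required only on average over pairs. It is vacuous when $\gamma=0$.

**Theorem 1.** *The protocol of Section 4.1 is non-interactive and satisfies $\epsilon_u$-ranking DP for each user $u$. Under Assumption 1, with probability at least $1-e^{-t}$,*
$$\mathcal E(\widehat f)\le5\min_{f\in\mathcal F}\mathcal E(f)+C\Big(\frac{d+t}{N}\Big)^{\kappa}.$$

The procedure uses neither $\gamma$ nor $C_0$, and it places no tail condition on the budgets. If every user runs Algorithm 1, the same proof gives the bound with $w_u=\min(1,m\epsilon_u^2)$ and $N=\sum_uw_u$. For a common $\epsilon\ge n^{-1/2}$ this agrees with (3), so synthetic rankings suffice in that range.

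We next pass to infinite classes.

**Assumption 2.** $\mathcal F=\{f_\vartheta:\vartheta\in\Theta\}$ with $\Theta\subset[-1,1]^V$. For some $\vartheta^*\in\Theta$ and known $L\ge1$ and $\alpha\in(0,1]$, we have $\mathcal E(f_\vartheta)\le(L\|\vartheta-\vartheta^*\|_\infty)^\alpha$ on $\Theta$.

For bounded features and a Lipschitz surrogate loss, this follows from Assumptions 1, 2 and 5 of XSC, imposed on the law of the true rankings. Indeed, the excess surrogate risk is then Lipschitz in $\vartheta$ and vanishes at some $\vartheta^*$, and its $\alpha$-th power controls $\mathcal E$.

**Corollary 1.** *Let Assumption 1 hold and let $N\ge2V\ge2$.*

*(a) Under Assumption 2, a non-interactive protocol achieves, with probability at least $1-e^{-t}$,*
$$\mathcal E(\widehat f)\le C\Big\{\frac{\alpha^{-1}V\log(3LN/V)+t}{N}\Big\}^{\kappa}.$$

*(b) If $\mathcal F$ contains an optimal function and $\{g_f:f\in\mathcal F\}$ has VC dimension at most $V$, a sequential protocol achieves, with probability at least $1-2e^{-t}$,*
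$$\mathcal E(\widehat f)\le C\Big\{\frac{V\log(eN/V)+t}{N}\Big\}^{\kappa}.$$

Part (a) is the counterpart of (1). Besides replacing $n\epsilon^2/m^2$ by $N$, it has exponent $\kappa$ for every $\alpha$. The general bound of XSC has exponent $\alpha\kappa$, with $\alpha=1/2$ for the logistic loss.

### 4.3 Minimax Lower Bound

From now on all users have the same budget $\epsilon$.

**Theorem 2.** *Let $m\ge2$, $n\ge1$, $\epsilon>0$, $\gamma\in[0,\infty]$ and $d\ge\max\{100,8\log\min(m,n)\}$. There are a finite feature space, a class $\mathcal F=\{f_\theta\}$ of size $\lfloor e^d\rfloor$, and distributions $P_\theta$ with the following properties. Each $P_\theta$ satisfies Assumption 1 with $C_0=1$ and has $f_\theta$ as an optimal function. For every sequential protocol and every estimator $\widehat f$, not necessarily in $\mathcal F$,*
$$\max_\theta\mathbb P_\theta\Big[\mathcal E(\widehat f)\ge\frac1{400}\min(1,d/N)^\kappa\Big]\ge\frac23.$$

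For a class $\mathcal F$, consider the distributions that satisfy Assumption 1 and have an optimal function in $\mathcal F$. Take the smallest worst-case median of $\mathcal E(\widehat f)$ attainable by a sequential protocol. Let $\mathfrak R$ be the supremum of this quantity over feature spaces and classes with $|\mathcal F|\le e^d$. Theorem 1 with $t=1$ and Theorem 2 give the following.

**Corollary 2.** *If $d\ge\max\{100,8\log\min(m,n)\}$, then, with constants depending only on $C_0$,*
$$\mathfrak R\asymp\min\left\{1,\ \frac dn+\frac{d}{nm\epsilon^2+m\epsilon\sqrt n}\right\}^{\frac{\gamma+1}{\gamma+2}}.$$

In this range of $d$, consistent learning over all such classes is possible exactly when
$$d=o(n)\qquad\text{and}\qquad\frac{\epsilon\sqrt n}{\min(\sqrt{d/m},\,d/m)}\to\infty.$$
Moreover, $N\asymp n$ exactly when $\epsilon\gtrsim\min(m^{-1/2},\sqrt n/m)$. For fixed $d$, longer rankings therefore lower the cost of ranking DP, contrary to what (1) suggests.

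With $d=V\log2$, the class in Theorem 2 has VC dimension at most $V$. When indexed by $\{\pm1\}^V$, it also satisfies Assumption 2 with $L=\alpha=1$. Hence both parts of Corollary 1 are optimal up to the logarithm whenever this $d$ is in the range of Theorem 2.

## 5 Summary

We have determined the minimax rate of personalized ranking under ranking DP jointly in the number of users, the number of items, the budget, the class size and the noise exponent. The lower bound concerns a common budget and $d\gtrsim\log\min(m,n)$, and a logarithmic gap remains for infinite classes. The results are statistical: we do not give polynomial-time implementations of Algorithm 2 or of the search over $\mathcal F$.

## Supplementary Materials

We use three standard facts. The first is Gaussian integration by parts, and the other two are in Boucheron, Lugosi and Massart (2013, Chapters 5 and 6).

- **(F1)** If $\sigma$ is standard Gaussian and $U$ is smooth and Lipschitz, then $\mathbb E[\sigma U(\sigma)]=\mathbb E\nabla U(\sigma)$.
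- **(F2)** If $U$ is $L$-Lipschitz, then $\mathbb P(|U(\sigma)-\mathbb EU|>x)\le2e^{-x^2/(2L^2)}$. Integrating gives $\mathbb E(U-\mathbb EU)^4\le16L^4$.
- **(F3)** If $U$ is a function of $q$ independent variables, and changing any one of them changes $U$ by at most $c$, then $\mathbb Ee^{x(U-\mathbb EU)}\le e^{x^2qc^2/8}$.

**Proof of Lemma 1.** The pairs are independent of the ranking. Given the pairs, neighboring rankings yield vectors $y$ that differ in at most one coordinate. This proves the first claim. In Algorithm 1, changing one coordinate changes each output probability by a factor of at most $e^\epsilon$. The coordinates of $\widehat y$ are independent, with means $y_l$ and variance $\sinh^{-2}(\epsilon/2)\le4/\epsilon^2$. Finally, $\langle a,y\rangle^2\le k\|a\|^2$. ∎

**Proof of Lemma 2.**

*Privacy.* The measure $\pi$ does not depend on $y$ and is supported on $[-3,3]^k$. Changing one coordinate of $y$ changes $H$ uniformly by at most $6b$. It thus changes $F$ by at most $6b$, and the centered function $\bar F=F-\mathbb E_{\sigma'}F(y,\sigma')$ by at most $12b$. Conditionally on $\sigma$, the Laplace noise gives $\epsilon$-DP.

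*Second moment.* Let $\nu(dv)=e^{H(v)-F}\pi(dv)$, and write $\nu[\cdot]$ for expectation under this probability measure. Then $\nabla_\sigma F=s\,\nu[v]$, so $F$ is $3s\sqrt k$-Lipschitz in $\sigma$. By Cauchy–Schwarz and (F2),
$$\mathbb E[\langle a,\sigma\rangle^2\bar F^2]\le\sqrt3\|a\|^2\cdot36s^2k\le63s^2k\|a\|^2.$$
The variable $\xi$ is independent and centered, and $\mathbb E\xi^2/s^2=1728b/\epsilon^2$. This gives the second-moment bound.

*Bias.* By (F1), $\mathbb E\widehat y=\bar v$, where $\bar v=\mathbb E\nu[v]\in[-3,3]^k$. If $\|a\|^2\le2D/b$, then
$$|\langle a,y-\bar v\rangle|\le4\|a\|_1=4\|a\|^2\le6\|a\|\sqrt{D/b}.$$
Assume therefore that $\eta=\eta_a=\sqrt{2D/(b\|a\|^2)}<1$.

Conditioning on the last step of the walk gives
$$\pi=\tfrac12\delta_0+\frac1{2|\mathcal A|}\sum_{a'\in\mathcal A}\pi\circ T_{a'}^{-1}.$$
Hence $\pi\circ T_a^{-1}\le e^D\pi$, and so $\nu[e^{H(T_av)-H(v)}]\le e^D$. By Jensen's inequality, for every $\sigma$,
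$$\nu[H(T_av)-H(v)]\le D.\tag{4}$$

Write $T_av-v=\eta a-r(v)$, so that $r$ is the part removed by clipping. If $r_l>0$ then $v_l>2$, and if $r_l<0$ then $v_l<-2$. Since $|y_l|=1$, it follows that $\langle r,v-y\rangle\ge\|r\|_1$. Also $\|T_av-v\|\le\eta\|a\|$. Expanding the quadratic $H$ gives
$$H(T_av)-H(v)\ge b\eta\langle a,y-v\rangle-\frac b2\eta^2\|a\|^2+s\eta\langle\sigma,a\rangle+b\|r\|_1-s\langle\sigma,r\rangle.\tag{5}$$

The function $\sigma\mapsto\nu[r_l]$ is smooth with bounded gradient. By (F1),
$$\mathbb E\big[\sigma_l\,\nu[r_l]\big]=s\,\mathbb E\,\nu\big[r_l(v_l-\nu[v_l])\big]\le6s\,\mathbb E\,\nu[|r_l|].$$
Since $6s^2=b$, the last two terms of (5) together have nonnegative mean under $\mathbb E\nu$. Combining (4) and (5),
$$\langle a,y-\bar v\rangle\le\frac D{b\eta}+\frac\eta2\|a\|^2=\|a\|\sqrt{2D/b}.$$
The same argument applies to $-a$. ∎

**Proof of Lemma 3.** Put $z=e^{-\epsilon/2}\in(0.6,1)$. For two items at rank distance $j$ in the input, let $\beta_j$ be the probability that their order is kept minus the probability that it is reversed. Summing over the six outputs gives
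$$\beta_1=\frac{1-z}{1+z},\qquad\beta_2=\beta_1\Big(1+\frac{2z}{1+z+z^2}\Big)>\frac32\beta_1.$$
The synthetic margins for "1 before 2", "1 before 3" and "2 before 3" are respectively
$$(3\beta_1-2\beta_2)/5<0,\qquad(3\beta_2-2\beta_1)/5>0,\qquad\beta_1>0.$$
So the synthetic optimum is $(2,1,3)$. It contradicts the true majority on one of the three pairs, and that pair has $|\mu|=1/5$. ∎

**Proof of Theorem 1.** Privacy follows from Lemmas 1 and 2. Put $r=(d+t)/N$. Since $K\le18(d+t)$, the case $N<2K$ has $r>1/36$, and the bound is trivial. Assume $N\ge2K$, so that $r<1$.

*Step 1: one user.* Fix $f,f'$ and let $\rho=\mathbb P\{g_f(X,I,J)\ne g_{f'}(X,I,J)\}$. Each sampled pair is uniform and independent of $(X_u,\Phi_u)$. Therefore
$$\mathbb E\langle a_u,y_u\rangle=k\{R(f)-R(f')\},\qquad\mathbb E\|a_u\|^2=k\rho.$$
Let $b=\min(N,m)/m$, so that $w_u=\min(1,m\epsilon_u^2/b)$. Apply Lemma 1 or Lemma 2 conditionally on $X_u$, $\Phi_u$ and the pairs. This gives
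$$\mathbb EW_u^2\le\Big(63+\frac{1728b}{k\epsilon_u^2}\Big)\rho\le\frac{C\rho}{w_u}.$$
Algorithm 1 has no bias. For Algorithm 2 we have $D\le3d$ and $bk\ge N/3$. In both cases,
$$|\mathbb EW_u-R(f)+R(f')|\le18\sqrt{d\rho/N}.$$

*Step 2: medians.* Each group mean obeys the same bias bound and has variance at most $2CK\rho/N$. By Chebyshev's inequality, it is more than two standard deviations from its mean with probability at most $1/4$. The groups are independent, so by Hoeffding's inequality at least half of them deviate in this way with probability at most $e^{-K/8}$. Take a union bound over at most $e^{2d}$ pairs of functions. With probability at least $1-e^{-t}$,
$$|T(f,f')-\mathcal E(f)+\mathcal E(f')|\le C\sqrt{r\rho(f,f')}\quad\text{for all }f,f'.\tag{6}$$

*Step 3: low noise.* Let $h=r^{1/(\gamma+2)}$ and $\delta=r/h=r^\kappa$. Assumption 1 gives $\mathbb P(|\mu_{IJ}(X)|<h)\le C_0\delta/h$. This includes $\gamma=\infty$, where $h=1$ and the probability is zero. Wherever $g_f\ne g_{f'}$ and $|\mu|\ge h$, one of the two functions has pointwise excess risk at least $h$. Thus
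$$r\rho(f,f')\le\delta\{\mathcal E(f)+\mathcal E(f')+C_0\delta\}.$$
The right side of (6) is therefore at most $\frac12\{\mathcal E(f)+\mathcal E(f')\}+C'\delta$. If $f_0$ minimizes $\mathcal E$ over $\mathcal F$, then
$$\tfrac12\mathcal E(\widehat f)-\tfrac32\mathcal E(f_0)-C'\delta\le T(\widehat f,f_0)\le\max_fT(f_0,f)\le\mathcal E(f_0)+C'\delta.$$
Rearranging gives the result. ∎

**Proof of Corollary 1.** (a) Let $\zeta=(V/N)^{1/\alpha}/L\le1$. A maximal $\zeta$-separated subset of $\Theta$ in the sup norm has at most $(3/\zeta)^V$ elements, and one of them has excess risk at most $V/N$. Apply Theorem 1 to this subset with $d=\alpha^{-1}V\log(3LN/V)$.

(b) We build a cover from public features, following Beimel, Nissim and Stemmer (2014) and Alon, Bassily and Moran (2019). Attach an independent uniform pair to the feature of each of the first $n_0=\lfloor N/2\rfloor\ge V$ users. Keep one function for each sign pattern on these $n_0$ points. By Sauer's lemma, at most $(en_0/V)^V$ functions remain.

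By the VC bound of Blumer et al. (1989), the following holds with probability at least $1-e^{-t}$. Every member of the class that agrees with a fixed member on all $n_0$ points disagrees with it on a set of probability at most $C\{V\log(en_0/V)+t\}/n_0$. Taking the fixed member to be optimal, some retained function has excess risk at most this quantity.

The remaining users have total weight at least $N/2$. Their weights in (2) do not decrease when $N$ is replaced by $N/2$, so their own effective sample size is at least $N/2$. Apply Theorem 1 to them, conditionally on the cover.

In both parts the approximation error is absorbed because $\min(1,x)\le x^\kappa$. ∎

**Proof of Theorem 2.** If $N<\min(n,d)$, increase $\epsilon$ until $N=\min(n,d)$. This enlarges the set of protocols and leaves $\min(1,d/N)$ unchanged. So assume $N\ge\min(n,d)$, and set
$$r=\min(1,d/N),\qquad h=r^{1/(\gamma+2)},\qquad\lambda=\frac r{100h^2}\le\frac1{100},\qquad M=\lfloor e^d\rfloor.$$

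*Step 1: parameters.* We choose positive integers $q,\ell$ with $q\ell\le m/2$ and $p:=\lambda m/(q\ell)\le1$.

If $N=n$, take $q=1$ and $\ell=\lfloor m/2\rfloor$. Then $p\le3\lambda$ and
$$nph^2\le3d/100.\tag{7}$$

If $N<n$, put $N_0=\min(N,m)$. Then $r=d/N$, and (2) gives $\epsilon^2=NN_0/(nm^2)$. Take
$$\ell=\lceil m/N_0\rceil\le2m/N_0,\qquad q=\lceil\lambda m/\ell\rceil\le\lceil\lambda N_0\rceil.$$
Clearly $p\le1$. Either $\ell=1$ or $\ell\le2m/d$, so $\ell\le m/2$. If $q\ge2$, then $q\ell\le2\lambda m$. In all cases $q\ell\le m/2$. With $\epsilon_0=\ell\epsilon$,
$$q\epsilon_0^2\le\frac m2\cdot\frac{2m}{N_0}\epsilon^2=\frac Nn\le1,\qquad npq\epsilon_0^2h^2=n\lambda m\ell\epsilon^2h^2\le\frac{2d}{100}.\tag{8}$$
Also $q\le\min(m,n)\le e^{d/8}$ and $qh^2\le d/100+1\le d/8$. Hence
$$qe^{qh^2}\le e^{d/4}.\tag{9}$$

*Step 2: distributions.* Split the first $q\ell$ items into blocks $1,\dots,q$ of size $\ell$, and put the rest in block $0$. Let $c(i)$ be the block of item $i$. For $A\in\{0,1\}$ and $B\in\{\pm1\}^q$, with $B_0=1$, define the scores
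$$S_{A,B}(i)=A\,c(i)B_{c(i)}+\frac i{2m}.$$
The feature is $X=(A,\omega^1,\dots,\omega^M)$. Its components are independent, $A$ is Bernoulli$(p)$, and each $\omega^\theta$ is uniform on $\{\pm1\}^q$. Under $P_\theta$, given $X$, draw independent signs $B_j$ with means $h\omega_j^\theta$, and let $\Phi$ rank the items by increasing $S_{A,B}$. Set $f_\theta(X,\cdot)=S_{A,\omega^\theta}$.

Call a pair *active* if $A=1$ and its items lie in different blocks. The order of an active pair is determined by $B_j$, where $j$ is the larger of the two block indices. All other comparisons are deterministic given $X$. Thus $|\mu|=h$ on active pairs, $|\mu|=1$ on the others, and $f_\theta$ is optimal.

The number of pairs in different blocks lies between $q\ell m/2$ and $q\ell(m-1)$. So a random pair is active with probability in $[\lambda,2\lambda]$. If $h<1$, then $2\lambda\le h^\gamma$, and Assumption 1 holds with $C_0=1$. If $h=1$, it holds trivially.

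For $\theta\ne\theta'$, the functions $f_\theta$ and $f_{\theta'}$ disagree on an active pair with probability $1/2$. Every $f$ therefore satisfies
$$\mathcal E_\theta(f)+\mathcal E_{\theta'}(f)\ge h\lambda/2=r^\kappa/200.$$
An estimator with excess risk below $r^\kappa/400$ thus identifies $\theta$. It suffices to show that every test $\widehat\theta$ has average success probability at most $1/3$.

*Step 3: information in one message.* We use chi-square contraction in the spirit of Duchi, Jordan and Wainwright (2018) and Acharya, Canonne and Tyagi (2020), with truncated likelihood ratios to handle interaction.

Let $P_0$ have the same feature law, with $B$ uniform and independent of $X$. Let $L_{u\theta}$ be the likelihood ratio of $(X_v,Z_v)_{v\le u}$ under $P_\theta$ against $P_0$, with $L_{0\theta}=1$. Let $\chi_{u\theta}$ be the chi-square divergence between the corresponding laws of $Z_u$, given $X_u$ and the past. Put
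$$\Gamma=\sqrt M,\qquad \pi_{u\theta}=M^{-1}L_{u-1,\theta}\,\mathbb 1\{L_{u-1,\theta}\le\Gamma\}.$$
Then
$$\mathbb E_0\sum_\theta\pi_{u\theta}\le1,\qquad\mathbb E_0\Big(\sum_\theta\pi_{u\theta}^2\Big)^{1/2}\le M^{-1/4}\le2e^{-d/4}.\tag{10}$$
We claim that
$$\sum_{u=1}^n\mathbb E_0\sum_\theta\pi_{u\theta}\chi_{u\theta}\le6d/100.\tag{11}$$

When $A_u=0$, every $\chi_{u\theta}$ vanishes. If $N=n$, then $q=1$ and data processing gives $\chi_{u\theta}\le A_uh^2$. Since $A_u$ is independent of the past, (11) follows from (7) and (10).

Suppose $N<n$. Condition on the past and on $X_u$, with $A_u=1$. Flipping one $B_j$ moves $\ell$ items, and they can be moved one at a time. Hence the channel $B\mapsto Z_u$ is $\epsilon_0$-DP. Let $\psi_z(B)$ be its density with respect to the conditional law of $Z_u$ under $P_0$.

Work in $L_2$ of the uniform measure on $\{\pm1\}^q$. For almost every $z$, the function $\psi_z$ has mean one, and $\log\psi_z$ has nonpositive mean and differences bounded by $\epsilon_0$. By (F3) with $x=2$, and by (8),
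$$\|\psi_z-1\|_{L_2}^2\le e^{q\epsilon_0^2/2}-1\le q\epsilon_0^2.$$
Let $\Lambda_\theta(B)=\prod_j(1+h\omega_{u,j}^\theta B_j)-1$. The conditional likelihood ratio of $Z_u$ is $1+\langle\psi_z-1,\Lambda_\theta\rangle$. Consequently,
$$\sum_\theta\pi_{u\theta}\chi_{u\theta}\le q\epsilon_0^2\|\Sigma\|_{\rm op},\qquad\Sigma=\sum_\theta\pi_{u\theta}\,\Lambda_\theta\otimes\Lambda_\theta.\tag{12}$$

Given the past, the weights $\pi_{u\theta}$ are fixed and the vectors $\omega_u^\theta$ are independent and uniform. In the Walsh basis, $\mathbb E(\Lambda_\theta\otimes\Lambda_\theta)$ is diagonal, with entry $h^{2|S|}$ for each nonempty $S\subset[q]$ and zero for the empty set. Its operator norm is $h^2$. Moreover,
$$\|\Lambda_\theta\otimes\Lambda_\theta\|_{\rm HS}=(1+h^2)^q-1\le qh^2e^{qh^2}.$$
Bounding the centered sum in Hilbert–Schmidt norm and using independence,
$$\mathbb E_0\big[\|\Sigma\|_{\rm op}\mid\text{past}\big]\le h^2\sum_\theta\pi_{u\theta}+qh^2e^{qh^2}\Big(\sum_\theta\pi_{u\theta}^2\Big)^{1/2}.$$
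By (9) and (10), $\mathbb E_0\|\Sigma\|_{\rm op}\le3h^2$. As $A_u$ is independent of $\Sigma$, (12) bounds the left side of (11) by $3npq\epsilon_0^2h^2$. Now (8) proves the claim.

*Step 4: testing.* Let $\tau_\theta$ be the first $u$ with $L_{u\theta}>\Gamma$, or $n$ if there is none, and write $L^\theta=L_{\tau_\theta,\theta}$. The event $\{\tau_\theta\ge u\}$ is determined by the first $u-1$ users and implies $L_{u-1,\theta}\le\Gamma$. The chain rule, the inequality $\mathrm{KL}\le\chi^2$ and a change of measure give
$$\frac1M\sum_\theta\mathbb E_\theta\log L^\theta\le\sum_u\mathbb E_0\sum_\theta\pi_{u\theta}\chi_{u\theta}\le\frac{6d}{100}.$$
The negative part satisfies $\mathbb E_\theta(\log L^\theta)_-=\mathbb E_0[L^\theta(\log L^\theta)_-]\le1$. Also $\log\Gamma\ge d/3$, and $L_{n\theta}>\Gamma$ implies $L^\theta>\Gamma$. By Markov's inequality,
$$\frac1M\sum_\theta\mathbb P_\theta(L_{n\theta}>\Gamma)\le\frac{0.06d+1}{d/3}\le0.21.$$
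Therefore every test satisfies
$$\frac1M\sum_\theta\mathbb P_\theta(\widehat\theta=\theta)\le0.21+\frac\Gamma M\sum_\theta\mathbb P_0(\widehat\theta=\theta)\le0.21+M^{-1/2}<\frac13.$$
Together with Step 2, this proves the theorem. ∎
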